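# Characterization of the Learning Problems Reducible to Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems can be reduced to Multiple-Instance Learning (MIL), and Suehiro and Takimoto asked for a characterization of these problems. We give one for all classification problems whose label is a scale-invariant function of a fixed number of affine scores on $\mathbb R^n$. We show that a reduction of dimension up to $2^{cn}$ can do no better than a polynomial feature map, even if it is randomized, approximate and computationally unbounded. This determines the optimal error of such reductions for every bag size and every Boolean pooling function. It follows that a problem reduces to max-pooling MIL exactly when its negative region is a basic semialgebraic set, and that mean-pooling MIL is complete for the semialgebraic problems. Moreover, bag sizes form a strict hierarchy: the optimal error in simulating bags of size $r+1$ by bags of size $r$ is $2^{-(r+1)}$.

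## 1 Introduction

We study which learning problems can be reduced to Multiple-Instance Learning (MIL). Suehiro and Takimoto (2022) reduced multi-class, multi-label, ranking and other problems to MIL, and derived generalization bounds and algorithms from the reductions. They suggested that MIL is complete for some class of learning problems, and left the description of that class open.

The difficulty is in proving that a problem is *not* reducible. A reduction may use arbitrary feature maps, with no continuity or algebraic structure. For bags of size one and no errors, this is the sign-rank problem. For larger bags, the label of a bag does not determine the labels of its instances, so no individual sign pattern is known in advance.

We consider problems in which a hypothesis computes $k$ affine scores of an input in $\mathbb R^n$ and applies a scale-invariant rule to them. Multi-class classifiers, intersections of halfspaces and linear MIL all have this form. An obvious reduction lets each instance of the bag evaluate a polynomial in the scores. We prove that this reduction is optimal unless the dimension is exponential in $n$. A question about all feature maps thus becomes a question about polynomials in $k$ variables.

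Our contributions are as follows.

- We determine the optimal error of a reduction for every rule, bag size and Boolean pooling function (Theorem 3).
- We characterize the problems reducible to max-pooling MIL, together with the least bag size and the order of the least dimension (Corollary 4).
- We show that mean-pooling MIL is complete for the semialgebraic rules (Corollary 5).
- We show that reductions between Boolean rules can do nothing beyond computing parities (Theorem 6). This gives the bag-size hierarchy and tight error bounds for random feature maps.

The lower bound is proved in the appendix.

## 2 Preliminaries

Let $\operatorname{sgn}s=+1$ for $s>0$ and $\operatorname{sgn}s=-1$ otherwise. Let $S$ be the unit sphere of $\mathbb R^k$. "Null", "almost everywhere" (a.e.) and "absolutely continuous" (a.c.) refer to surface or Lebesgue measure. A *form* is a homogeneous polynomial on $\mathbb R^k$, and $\mathcal F_m$ is the set of nonzero forms of degree at most $m$.

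**Definition 1 (Score problem).** A *rule* is a Borel map $f$ from $\mathbb R^k$ to a finite label set $\mathcal Y$ with $f(st)=f(t)$ for all $s>0$. Its *score problem* on $\mathbb R^n$ has the hypotheses $h(x)=f(Wx+b)$, where $W\in\mathbb R^{k\times n}$ and $b\in\mathbb R^k$. We identify $h$ with $(W,b)$ and call $t=Wx+b$ the score.

**Definition 2 ($g$-MIL).** Let $g:\{\pm1\}^r\to\mathcal Y$. In $g$-MIL of dimension $D$, an input is a bag $(z_1,\dots,z_r)$ of vectors in $\mathbb R^D$. A hypothesis $\omega\in\mathbb R^D$ labels it by $g(\operatorname{sgn}\langle\omega,z_1\rangle,\dots,\operatorname{sgn}\langle\omega,z_r\rangle)$. *Max-pooling MIL* is the case $g=\max$.

Max pooling is the model of Dietterich et al. (1997). General pooling functions were studied by Sabato and Tishby (2012).

Throughout, $k$ is fixed, $d=n-k$, and
$$m(D)=\max\Big\{j\ge0:\ \tbinom{d+j}{j}\le D+1\Big\}.$$

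We use two published results.

**Radial isotropic position** (Tyler, 1987; see Forster, 2002, for finite sets). Suppose a random vector $v\in\mathbb R^D$ lies in each proper linear subspace with probability zero. Then there is a unique positive definite $A$ of determinant one such that $Av/|Av|$ has second-moment matrix $I/D$.

**Bröcker–Scheiderer theorem** (Bochnak et al., 1998, Section 6.5). A subset of $\mathbb R^k$ defined by finitely many simultaneous strict polynomial inequalities can be defined by $k$ such inequalities.

## 3 Reduction scheme with errors

We allow reductions to be randomized, to make errors and to ignore ties. Given a null set $\mathcal T\subseteq S$, a pair $(x,h)$ is a *tie* if its score satisfies $t=0$ or $t/|t|\in\mathcal T$.

**Definition 3 ($\varepsilon$-reduction).** A score problem is *$\varepsilon$-reducible* to $g$-MIL of dimension $D$ if there are a null set $\mathcal T$ and a random map $\Phi$ from inputs to bags with the following property. For every $h$ and every finitely supported distribution $P$ on inputs that do not tie with $h$,
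$$\mathbb E_\Phi\min_{\omega\in\mathbb R^D}\Pr_{x\sim P}\big[\text{the label that $\omega$ gives to $\Phi(x)$ differs from } h(x)\big]\le\varepsilon .$$

As in Pitt and Warmuth (1990), the reduced problem may have more hypotheses than the original one. For $r=1$, the definition is essentially the probabilistic dimension complexity of Kamath et al. (2020). Section 6 treats the label-dependent reductions of Suehiro and Takimoto.

For an a.c. distribution $\pi$ on $S$ and nonzero forms $H=(H_1,\dots,H_r)$, put
$$\operatorname{err}_\pi(H)=\Pr_{u\sim\pi}\big[f(u)\ne g(\operatorname{sgn}H_1(u),\dots,\operatorname{sgn}H_r(u))\big],$$
$$\varepsilon_m(f,g)=\sup_\pi\min_{H\in\mathcal F_m^r}\operatorname{err}_\pi(H).$$
After normalization, $\mathcal F_m$ is compact. Nonzero forms have null zero sets, so $\operatorname{err}_\pi$ is continuous and the minimum is attained.

**Proposition 1.** *The score problem of $f$ is $\varepsilon_m(f,g)$-reducible to $g$-MIL of dimension $r\binom{n+m}{m}$.*

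*Proof.* Let the $l$-th instance contain all monomials in $x$ of degree at most $m$ in its $l$-th block, and zeros elsewhere. For any $h$ and $H\in\mathcal F_m^r$, some $\omega$ produces the instance scores $H_l(Wx+b)$.

Apply the minimax theorem on the compact convex set of distributions over normalized tuples $H$. It gives a random $H$ with $\mathbb E\operatorname{err}_\pi(H)\le\varepsilon_m(f,g)$ for every a.c. $\pi$. Its error probability at $u$ is therefore at most $\varepsilon_m(f,g)$ outside a null set $\mathcal T$. For any $h$ and $P$, some realization of $H$ has at most this error. ∎

## 4 Characterization of MIL-reducibility

### 4.1 Optimality of polynomial reductions

Our main technical result compares arbitrary low-rank matrices with forms.

**Theorem 2.** *For every $k$ there is $d_0$ such that the following holds for $d\ge d_0$. Let $f$, $r$ and $g$ be arbitrary, and let $1\le D_1,\dots,D_r\le2^{d/4000}$. Let $\pi$ be a.c., let $\mathcal T$ be null, and let $\eta>0$.*

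*Then there is a finitely supported distribution on pairs $(x,h)$, none of which is a tie, such that all real matrices $R_1,\dots,R_r$ indexed by inputs and hypotheses, with $\operatorname{rank}R_l\le D_l$, satisfy*
$$\Pr\big[g(\operatorname{sgn}R_1(x,h),\dots,\operatorname{sgn}R_r(x,h))\ne h(x)\big]\ \ge\min_{H_l\in\mathcal F_{m(D_l)}}\operatorname{err}_\pi(H)-\eta .$$

The permitted rank does not depend on the bag size $r$.

The proof examines pairs whose score is very small. The second-moment matrix of any normalized feature map varies smoothly across typical parallel slices of the input space. Dividing by this matrix shows that, on a positive fraction of these pairs, a low-rank kernel behaves like a form in the score. An extremal argument then replaces the kernels by forms, one at a time, without increasing the optimal error.

**Theorem 3.** *Let $d\ge d_0$ and $D\le2^{d/4000}$. If the score problem of $f$ is $\varepsilon$-reducible to $g$-MIL of dimension $D$, then $\varepsilon\ge\varepsilon_{m(D)}(f,g)$.*

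*Proof.* Take the distribution of Theorem 2. Apply Definition 3 to each $h$ in its support, with $P$ the conditional distribution of $x$. By averaging, some realization of $\Phi$ and some vectors $\omega_h$ have total error at most $\varepsilon$. The matrices $R_l(x,h)=\langle\omega_h,\Phi(x)_l\rangle$ have rank at most $D$. Let $\eta\to0$ and take the supremum over $\pi$. ∎

For fixed $m$ and $r$, Proposition 1 attains error $\varepsilon_m$ in dimension $O(n^m)$. By Theorem 3, any smaller error requires dimension $\Omega(n^{m+1})$.

### 4.2 Max pooling

Call a set of scores *$r$-basic* if it agrees a.e. with $\{H_1>0,\dots,H_r>0\}$ for some nonzero forms $H_l$.

**Corollary 4.** *Let $f$ be a rule with labels $\pm1$. Consider $0$-reductions to max-pooling MIL with bags of size $r$.*

1. *If $f^{-1}(-1)$ is $r$-basic, the least dimension is $\Theta(n^m)$, where $m$ is the least possible maximum degree of the $r$ forms.*
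2. *Otherwise the dimension must exceed $2^{d/4000}$ for all $d\ge d_0$.*
3. *If the first case holds for some $r$, it holds for $r=k$.*

*Proof.* A bag is negative exactly when all its instances are negative. Taking $\pi$ uniform shows that $\varepsilon_m(f,\max)=0$ if and only if $f^{-1}(-1)$ is $r$-basic with degrees at most $m$. Parts 1 and 2 now follow from Proposition 1 and Theorem 3.

For part 3, the Bröcker–Scheiderer theorem describes the cone $\{H_1>0,\dots,H_r>0\}$ by $k$ polynomial inequalities. For a.e. $u$, the sign of a nonzero polynomial at $su$ equals the sign of its leading form at $u$ once $s$ is large. The $k$ leading forms therefore describe the same cone a.e. ∎

### 4.3 Mean pooling

The formulation of Suehiro and Takimoto also permits averaging a Lipschitz function of the instance scores. Let $\operatorname{clip}(s)=\max(-1,\min(1,s))$. In *mean-pooling MIL*, a bag has label $\operatorname{sgn}\sum_l\operatorname{clip}\langle\omega,z_l\rangle$. Definition 3 applies unchanged.

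**Corollary 5.** *If a binary rule agrees a.e. with a semialgebraic rule, it is $0$-reducible to mean-pooling MIL with constant bag size and polynomial dimension. Otherwise every $0$-reduction, with any bag size, has dimension greater than $2^{d/4000}-1$ for $d\ge d_0$.*

*Proof.* Passing to leading forms as above, a semialgebraic rule agrees a.e. with $G(\operatorname{sgn}H_1,\dots,\operatorname{sgn}H_s)$ for a Boolean function $G$. Write $H_I=\prod_{i\in I}H_i$. The Fourier expansion of $G$ gives
$$|H_1\cdots H_s|\,f=\sum_I\widehat G(I)\,H_I\,|H_{I^c}|\qquad\text{a.e.}$$
Each $H_I$ is a difference of two squares of polynomials. The right side is thus a linear combination of absolute values of polynomials, and hence a finite sum of terms $\pm\max(0,Q)$ with $Q$ a polynomial.

Each $Q(Wx+b)$ is linear in the vector of monomials of $x$. Divide all terms by the norm of this vector and by a constant depending on $h$, so that every $|Q|\le1$. Then
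$$\max(0,Q)=\operatorname{clip}(Q-1)+\operatorname{clip}(1),\qquad-\max(0,Q)=\operatorname{clip}(1-Q)+\operatorname{clip}(-1).$$
Adding a constant feature gives the reduction.

Conversely, $\sum_l\operatorname{clip}\langle\omega,z_l\rangle$ is piecewise affine in the instance scores. Its sign is a Boolean function of finitely many tests $\langle\omega,\sum_lc_lz_l\rangle+c_0>0$. A reduction to mean pooling thus gives a reduction to some $g$-MIL of dimension $D+1$. If $D+1\le2^{d/4000}$, Theorem 3 with uniform $\pi$ shows that $f$ agrees a.e. with a Boolean function of the signs of forms. ∎

## 5 Examples

### 5.1 Boolean rules

**Problem setting:** Let $f(t)=F(\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_k)$. This score problem is contained in $F$-MIL of dimension $k(n+1)$: place $(x,1)$ in the $j$-th block of the $j$-th instance. Conversely, $F$-MIL is contained in the score problem on concatenated bags. The following result therefore also describes reductions between MIL problems.

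A *signed parity* on $\{\pm1\}^k$ is a function $\sigma\mapsto\pm\prod_{j\in I}\sigma_j$, where $I$ may be empty.

**Theorem 6.** *For every $m$,*
$$\varepsilon_m(f,g)\ \ge\ \max_p\ \min_{\chi_1,\dots,\chi_r}\ \Pr_{\sigma\sim p}\big[F(\sigma)\ne g(\chi_1(\sigma),\dots,\chi_r(\sigma))\big],$$
*where $p$ ranges over distributions on $\{\pm1\}^k$ and the $\chi_l$ over signed parities. Equality holds for $m\ge k$.*

*Proof.* Signed parities are the signs of signed multilinear monomials. This gives the upper bound for $m\ge k$.

For the lower bound, draw $\sigma\sim p$ and independent $s_j$ uniform on $[0,L]$. Put $t_j=\sigma_je^{s_j}$, and let $\pi$ be the law of $t/|t|$. For two distinct terms of a form, the logarithm of the ratio of their absolute values has density at most $1/L$, whatever the coefficients are.

Hence, with probability $1-O_{k,m,r}(1/L)$ over $s$, each $H_l$ has one term whose absolute value exceeds the sum of the others. For such $s$, every $\operatorname{sgn}H_l$ is a signed parity of $\sigma$. Let $L\to\infty$. ∎

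Taking $g$ to be a decision tree gives a lifting theorem. The number of adaptive queries to matrices of sign-rank at most $D$ needed to compute $F$ of $k$ halfspaces, away from ties, equals the parity decision tree depth of $F$. This holds whenever $d\ge d_0$ and $\binom{n+k}{k}\le D\le2^{d/4000}$.

### 5.2 Bag size

**Problem setting:** We want to simulate max pooling over $k$ instances by max pooling over $r<k$ instances.

**Corollary 7.** *For large $d$, the optimal error among reductions of dimension at most $2^{d/4000}$ is*
$$\frac{2^{k-r}-1}{2^k+2^{k-r}-2},$$
*and it is attained in dimension $O(n^k)$. For $k=r+1$ it equals $2^{-(r+1)}$.*

*Proof.* Identify $\{\pm1\}^k$ with $\mathbb F_2^k$. The sets on which $r$ signed parities are all negative are the empty set and the affine subspaces of codimension at most $r$. Let $\sigma_0$ be the all-negative point, $a=(2^{k-r}-1)/(2^k-1)$ and $b=a/(1+a)$. The displayed number is $b$.

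Give mass $b$ to $\sigma_0$ and spread the remaining mass uniformly over the other points. A set missing $\sigma_0$ has error at least $b$. A subspace containing it has error at least $(1-b)a=b$.

Conversely, use the empty set with probability $b$, and otherwise a uniformly random subspace of codimension $r$ through $\sigma_0$. Every point is then misclassified with probability $b$. Apply Theorem 6, Theorem 3 and Proposition 1. ∎

For $k=2$ and $r=1$, this says that every random feature map of subexponential dimension has worst-case error at least $1/4$ on intersections of two halfspaces. The same bound holds for deciding whether a three-class linear classifier excludes a given class, which is the information in a complementary label.

### 5.3 Majority pooling

**Problem setting:** A bag of three instances is positive when at least two of its instances are positive.

**Corollary 8.** *For $d\ge d_0$, every reduction of this problem to max-pooling MIL of dimension at most $2^{d/4000}$ has error at least $1/4$, whatever its bag size.*

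*Proof.* The four negative points of majority are affinely independent in $\mathbb F_2^3$. They differ in at least two of the eight points from every affine subspace and from the empty set. Use Theorems 3 and 6 with uniform $p$. ∎

## 6 Label-dependent extension

An ERM-reduction of Suehiro and Takimoto consists of maps $\alpha$ and $\beta$ with $\ell(x,y,\beta(h'))=\ell'(\alpha(x,y),h')$. Both the bag and its label $y'$ may depend on $(x,y)$. With linear scores and max pooling, the reduced loss is $f_1(y'\max_zf_2(\langle\omega,z\rangle))$.

**Proposition 9.** *Let $f$ be a binary rule. Suppose its loss detects mistakes: for some threshold $\vartheta$, away from ties, $\ell(x,+1,h)>\vartheta$ holds exactly when $h(x)=-1$. Suppose there is an ERM-reduction as above with $\beta$ onto, monotone $f_1$ and $f_2$, bags of size at most $r$, and dimension at most $2^{d/4000}-1$, where $d\ge d_0$. Then one of the two classes of $f$ is $r$-basic.*

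*Proof.* Choose a preimage $\omega_h$ of each $h$. Negating the instances if necessary, we may assume that $f_2$ is nondecreasing. Then $h(x)=-1$ exactly when the largest score in the bag of $\alpha(x,+1)$ lies in a half-line determined by $y'$. The half-line may be empty or all of $\mathbb R$.

On any finite set of pairs without ties, we can therefore write
$$h(x)=s(x)\max_{l\le r}\operatorname{sgn}\big(\langle\omega_h,z_l(x)\rangle-c(x)\big),\qquad s(x)\in\{\pm1\}.$$
Apply Theorem 2 with uniform $\pi$ to these $r$ matrices and the rank-one matrix $s(x)$. Since $m(1)=0$, the latter is replaced by a constant. Thus $f=\pm\max_l\operatorname{sgn}H_l$ a.e. ∎

## 7 Discussion

### 7.1 Related work

**Learning reductions:** Suehiro and Takimoto (2022) constructed reductions to MIL and posed the characterization problem. Chornomaz et al. (2025) used topology to bound the dimension of reductions to convex optimization. Here the target problem need not be convex.

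**Sign-rank:** Minsky and Papert (1969) and Sherstov (2013) proved lower bounds on the polynomial degree needed for the intersection of two halfspaces. For arbitrary features, Bun et al. (2021) proved a dimension bound of $n^{\Omega(\log n)}$, building on Forster (2002) and Razborov and Sherstov (2010). Hatami et al. (2022) studied the limits of these methods.

The closest recent result is that of Bun and Juvekar (2026), who proved that $\mathsf{UPP}^{\mathrm{cc}}$ is not closed under intersection. These bounds concern one linear test that is correct everywhere, and we do not claim that special case as our contribution. Theorem 2 treats any number of tests, combined in any way, and gives the optimal error. It does not imply their separation, because it has no bound on the bit length of the inputs.

**Approximate representations:** Kamath et al. (2020) introduced probabilistic dimension complexity. Bindua et al. (2026) proved lower bounds on approximate sign-rank, including $\Omega(\sqrt{d/\log d})$ for large-margin halfspaces. We know of no earlier exponential bound at constant error for two halfspaces.

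**Techniques:** The use of radial isotropic position in rank lower bounds is due to Forster. The Fourier proof that typical slice integrals are smooth is classical (Falconer, 1980). The dominant-monomial argument in Theorem 6 is the idea behind Bröcker's fans in real algebraic geometry.

### 7.2 Practical implications

To decide whether a score problem fits a MIL solver with given pooling and bag size, it suffices to study polynomials in the $k$ scores. If polynomials fail, random features and other fixed embeddings of subexponential dimension fail by the same amount in the worst case.

### 7.3 Conclusion and future work

We characterized MIL-reducibility for scale-invariant score problems. Max pooling captures the basic semialgebraic rules, and mean pooling captures all semialgebraic rules.

The results concern representation and do not show that any problem is computationally hard to learn. They assume that the feature map is chosen before the data distribution, and that its dimension and bag size do not grow with the precision of the inputs. It remains open to obtain Theorem 2 with effective precision, and to extend it to ranks above $2^{cd}$.

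## A Notation and zoom maps

Write inputs as $x=(a,y)\in X=\mathbb R^d\times\mathbb R^k$. We use only the hypotheses $w=(C,e)\in\mathcal W=\mathbb R^{k\times d}\times\mathbb R^k$ with score
$$t(x,w)=y+Ca+e .$$
The *direction* of a pair is $u=t/|t|$, and its *base* is $(a,C,e)$. Base and score determine the pair. A *kernel of rank at most $D$* is a function $\langle\phi(x),\psi(w)\rangle$ with Borel maps $\phi,\psi$ into $\mathbb R^D$.

We write $\gamma$ for standard Gaussian measures and densities. Distances between laws are in total variation. Fix a finite set $\Theta\subset S$ on which no nonzero form of degree at most $d$ vanishes identically. For scalar or vector-valued forms, put $\|H\|=\max_{\theta\in\Theta}|H(\theta)|$.

Let $q_C$ be the density of $y+Ca$ for $x\sim\gamma$. It is positive, jointly continuous and at most one. Let $P_t$ be the law of a pair in which $w\sim\gamma$ and then $x\sim\gamma$ is conditioned on having score $t$. Its base has density
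$$p_t(a,C,e)=\gamma(w)\gamma(a)\gamma(t-e-Ca)/q_C(t-e).$$
By Scheffé's lemma, $p_t\to p_0$ in $L^1$ as $t\to0$.

For $0<\delta<1$, define the hard distribution $\nu_\delta$ as follows. Independently draw the base from $p_0$, the direction from $\pi$, and $\log|t|$ uniformly from $[2\log\delta,\log\delta]$.

For $z=(a_0,C_0,e_0)$ and $\rho>0$, put $y_0=-C_0a_0-e_0$. The *zoom* $Z=Z_{z,\rho}$ acts on inputs and hypotheses separately:
$$Z(a,y)=(a_0+\rho a,\ y_0-\rho C_0a+\rho^2y),$$
$$Z(C,e)=(C_0+\rho C,\ e_0-\rho Ca_0+\rho^2e).$$
Expanding gives $t(Zx,Zw)=\rho^2t(x,w)$. We always draw $z\sim p_0$.

**Lemma 1.**

1. *For a fixed pair with score $t$, the distance between the law of its image under $Z_{z,\rho}$ and $P_{\rho^2t}$ tends to zero as $\rho\to0$.*
2. *Let $\nu$ be a fixed law on pairs whose direction has law $\pi$. Let $Y$ be an independent zoom with $\log\rho^2$ uniform on $[2\log\delta,\log\delta]$. The distance between the law of the image under $Y$ and $\nu_\delta$ tends to zero as $\delta\to0$.*

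*Proof.* For a fixed pair, the base of the image is an affine function of $z$ that tends to the identity as $\rho\to0$. Its density therefore tends to $p_0$ in $L^1$, which proves part 1.

For part 2, the direction is unchanged. The logarithm of the score's norm is uniform on an interval shifted by $\log|t|$, and the length of this interval tends to infinity. Integrate over $\nu$ by dominated convergence. ∎

## B Smoothness of second moments

Put $J=\lfloor d/4\rfloor$ and $M=J-k$. Let $D'\le2^{d/4000}+1$. Call $(\phi,\psi)$ *normalized* if both maps take unit values in $\mathbb R^{D'}$ and $\mathbb E_\gamma\phi\phi^\top=I/D'$. Define
$$G_C(v)=\int(\phi\phi^\top)(a,v-Ca)\,\gamma(a)\,\gamma(v-Ca)\,da .$$
This matrix is positive semidefinite with trace $q_C(v)$. Under $P_t$,
$$\mathbb E[\phi\phi^\top\mid w]=G_C(t-e)/q_C(t-e).\tag{1}$$

**Lemma 2.** *For $d\ge d_0(k)$ there is $K=K(d,k)$ such that the following holds for all normalized $(\phi,\psi)$. For a.e. $C$, the function $G_C$ has a $C^M$ version. Its directional derivatives of order at most $M$ are bounded in Frobenius norm by some $B(C)$ with $\mathbb EB^2\le K$. In the Taylor expansion*
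$$G_C(t-e)\psi(w)=\sum_{j<M}T_{j,w}(t)+O(B(C)|t|^M),$$
*where $T_{j,w}$ is homogeneous of degree $j$, we have*
$$\Pr_{w\sim\gamma}\big[\max_j\|T_{j,w}\|\ge1/K\big]\ge1/K .$$

*Proof.* Let $\widehat G_C(\xi)=\mathbb E_x[\phi\phi^\top \exp(i\xi\cdot(y+Ca))]$. Expand its squared norm using independent $x,x'$, and average over $C$:
$$\mathbb E_C\|\widehat G_C(\xi)\|_F^2\le\mathbb E_{a,a'}\exp\big(-|\xi|^2|a-a'|^2/2\big)=(1+2|\xi|^2)^{-d/2}.\tag{2}$$
Take $B(C)=\int(1+|\xi|)^M\|\widehat G_C(\xi)\|_F\,d\xi$. Since $M+k<d/2$, Minkowski's inequality bounds $\mathbb EB^2$. Fourier inversion gives the smoothness.

Now put $F(t)=\mathbb E_w[\psi^\top G_C(t-e)\psi]$. This is the density of the score under the measure $\langle\phi,\psi\rangle^2\,d\gamma\,d\gamma$, so $\int F=1/D'$. Let $L=\sqrt{Jd}/8$.

Under the Gaussian measure, given $a$, the score has law $N(0,(|a|^2+2)I_k)$. Hence, for $d\ge2$,
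$$\int_{|t|>L}F\le\Pr[|a|^2>2d]+\Pr[\chi_k^2>J/192]\le \exp(-d/7)+2^{k/2}\exp(-J/768).\tag{3}$$

By (2), the order-$M$ Taylor remainder of $F$ at zero contributes to $\int_{|t|\le L}F$ at most
$$c_k\frac{L^J}{M!}\int_0^\infty s^{J-1}(1+2s^2)^{-d/4}\,ds .$$
The integral equals $2^{-J/2-1}\mathrm{Beta}(J/2,\,d/4-J/2)$. We have $\mathrm{Beta}(s,b)\le(s/b)^s$ for $s\ge1$, and $d/4-J/2\ge d/8$. The integral is therefore at most $(2J/d)^{J/2}$. Using $M!\ge J^{J-k}\exp(-J)$, the contribution is at most
$$c_kJ^k(\sqrt2/8)^J\exp(J)\le c_kJ^k2^{-J}.\tag{4}$$

For $d\ge d_0(k)$, the sum of (3) and (4) is at most $1/(2D')$. Consequently
$$\frac1{2D'}\le\int_{|t|\le L}\sum_{j<M}\mathbb E|T_{j,w}(t)|\,dt\le c_{d,k}\,\mathbb E\max_j\|T_{j,w}\|.$$
Since $\|T_{j,w}\|\le B(C)$, the Paley–Zygmund inequality completes the proof, after enlarging $K$. ∎

## C Local structure of kernels

We next consider sequences indexed by $N$. Limits are *iterated*: first $N\to\infty$, then $\rho\to0$. Thus $o(1)$ denotes a quantity $E$ with $\lim_{\rho\to0}\limsup_N|E|=0$. Convergence in probability is meant in the same sense. We usually suppress the index $N$.

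**Lemma 3.** *Let $(\phi_N,\psi_N)$ be random normalized pairs of maps. Along a subsequence, there are $\kappa>0$ and measurable $\mathbb R^{D'}$-valued forms $\Gamma_w$, of degree $j(w)<M$ and with $\|\Gamma_w\|\le1/\kappa$, that do not depend on $\rho$ and have the following properties. For every fixed $t_0$ and an independent pair $(x,w)\sim P_{\rho^2t_0}$:*

1. $\Pr\big[\|\langle\phi(x),\Gamma_w(\cdot)\rangle\|\ge\kappa\big]\ge\kappa-o(1)$.
2. *On the event $\Gamma_w\ne0$, the difference*
$$\rho^{-2j(w)}\langle\phi(x),\psi(w)\rangle-\langle\phi(x),\Gamma_w(t_0)\rangle$$
*tends to zero in probability.*

*Proof.* Put $G=G_C(-e)$. Consider the $D'$ eigenvalues of $G$ and the $M$ numbers $\|T_{j,w}\|$. These random variables are tight, so we may assume that they converge in law. If $\epsilon_N\to0$ sufficiently slowly, each such variable $V_N$ satisfies
$$\lim_{\lambda\to0}\limsup_N\Pr[\epsilon_N<V_N\le\lambda]=0.\tag{5}$$
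Indeed, it suffices to choose $\epsilon_N$ so that $\Pr[V_N\le\epsilon_N]$ tends to the mass of the limit law at zero.

Call $w$ *regular* if:

- none of these variables lies in $(\epsilon_N,\lambda)$;
- some $\|T_{j,w}\|$ is at least $\lambda$;
- $B(C)\le1/\lambda$ and $|w|\le1/\lambda$.

By Lemma 2 and (5), we can fix $\lambda\in(0,1)$ so that $w$ is regular with probability at least $1/(2K)$ for large $N$. Implicit constants below may depend on $\lambda$.

Let $\chi$ be zero on $[0,\lambda/4]$, one on $[\lambda/2,\infty)$ and linear in between. Put $\tilde\chi(s)=\chi(s)/s$, with $\tilde\chi(0)=0$. Both functions are Lipschitz, and hence are Lipschitz on symmetric matrices in Frobenius norm.

For regular $w$, let $j=j(w)$ be the least index with $\|T_{j,w}\|\ge\lambda$, and set
$$\Gamma_w=\tilde\chi(G)\,T_{j,w}.$$
Otherwise set $\Gamma_w=0$ and $j(w)=0$. Then $\|\Gamma_w\|\le\lambda^{-2}$.

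*Proof of property 2.* Put $t=\rho^2t_0$ and $G'=G_C(t-e)$. For regular $w$ we have $\|G'-G\|_F\le|t|/\lambda$. For small $\rho$, each eigenvalue of $G'$ is therefore at least $\lambda/2$ or at most $\epsilon_N+|t|/\lambda$.

The matrix $G'$ is $G$ evaluated at $(C,e-t)$, whose law is within $o(1)$ of $\gamma$. By (5), outside an event of probability $o(1)$, all its small eigenvalues are at most $\epsilon_N$. Hence
$$\|(I-\chi(G'))G'\|_{\mathrm{op}}\le\epsilon_N,\qquad G'\psi=T_{j,w}(t)+O(|t|^{j+1}+\epsilon_N).\tag{6}$$

Decompose
$$\psi=\tilde\chi(G')G'\psi+(I-\chi(G'))\psi .$$
The first term is $\Gamma_w(t)+O(|t|^{j+1}+\epsilon_N)$. By (1) and (6), the inner product of the second term with $\phi(x)$ has conditional mean square at most $\epsilon_N/q_C(t-e)$. This is $O(\epsilon_N)$ because $|w|\le1/\lambda$. Divide by $\rho^{2j}$ and take the iterated limit.

*Proof of property 1.* From (6) and the Lipschitz property of $\chi$,
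$$(I-\chi(G))T_{j,w}(t)=O(|t|^{j+1}+\epsilon_N).$$
This statement does not involve $x$. Apply it with $t=\rho^2\theta$ for every $\theta\in\Theta$. With probability at least $1/(2K)-o(1)$, the point $w$ is regular and some $\theta\in\Theta$ has $|\chi(G)T_{j,w}(\theta)|\ge\lambda/2$.

The eigenvalues of $G$ are at most one, so $v=\Gamma_w(\theta)$ satisfies $v^\top Gv\ge\lambda^2/4$. By (1), for small $\rho$,
$$\mathbb E[\langle\phi,v\rangle^2\mid w]\ge v^\top G'v\ge\lambda^2/5 .$$
Since $|v|\le\lambda^{-2}$, we have $|\langle\phi,v\rangle|\ge\lambda/4$ with conditional probability at least $\lambda^6/8$. Take $\kappa=\lambda^6/(16K)$. ∎

Write $U_A$ for the uniform distribution on a cube $A$.

**Lemma 4.** *Let $E_N\subseteq X$ be random measurable sets independent of $z$, and let $A,A'$ be cubes. Along a subsequence,*
$$U_A(Z_{z,\rho}^{-1}E_N)-U_{A'}(Z_{z,\rho}^{-1}E_N)\to0$$
*in probability. The same holds in $\mathcal W$.*

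*Proof.* By diagonalization, it suffices to treat $z$ in a fixed ball $\mathcal B$ and $\rho\le1$. All relevant images then lie in a bounded set. Let $h_N\in L^2(X)$ be the indicator of the part of $E_N$ in this set.

Define $\Delta_\rho:L^2(X)\to L^2(\mathcal B)$ by
$$(\Delta_\rho h)(z)=\int h(Z_{z,\rho}x)\,d(U_A-U_{A'})(x).$$
For fixed $x$ and $C_0$, the map $(a_0,e_0)\mapsto Z_{z,\rho}x$ preserves Lebesgue measure. The operators $\Delta_\rho$ are therefore uniformly bounded. They tend to zero on continuous compactly supported functions, and hence strongly. Each is compact, since it has a bounded integral kernel of bounded support.

The operators $\Sigma_N=\mathbb E[h_N\otimes h_N]$ are bounded in trace norm. Along a subsequence they converge to a trace-class operator $\Sigma$ when tested against compact operators. Thus
$$\lim_N\mathbb E\|\Delta_\rho h_N\|^2=\operatorname{tr}(\Delta_\rho^*\Delta_\rho\Sigma),$$
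which tends to zero as $\rho\to0$. For $\mathcal W$, use that $(C_0,e_0)\mapsto Z_{z,\rho}w$ is a translation for fixed $w$ and $a_0$. ∎

## D Replacing kernels by forms

For a Borel loss $\ell:S\times\{\pm1\}^r\to[0,1]$ and a tuple $R$ of kernels, put
$$\mathcal L_\nu(R)=\mathbb E_\nu\,\ell(u,\operatorname{sgn}R_1,\dots,\operatorname{sgn}R_r).$$
Let $\mathcal K_i$ consist of the tuples in which $R_l=H_l(t)$ with $H_l\in\mathcal F_{m(D_l)}$ for $l\le i$, and $R_l$ has rank at most $D_l$ for $l>i$. Define
$$V_i=\liminf_{\delta\to0}\ \inf_{R\in\mathcal K_i}\mathcal L_{\nu_\delta}(R).$$

**Lemma 5.** *$V_{i+1}\le V_i$ for $0\le i<r$.*

*Proof.* The direction always has law $\pi$. By approximation in $L^1(\pi)$, we may therefore assume that $\ell$ is continuous. We may also assume $V_{i+1}\ge V_i$.

**Step 1: Normalization.** Choose $\delta_N\to0$ and tuples $R=R^{(N)}\in\mathcal K_i$ with $\mathcal L_{\nu_{\delta_N}}(R)\to V_i$. Put $D'=D_{i+1}+1$.

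We perturb $R_{i+1}$ in three steps:

1. Subtract a small positive constant, using one additional coordinate.
2. Approximate the input feature map by a map with finitely many values.
3. Add a small multiple of $(a_1,a_1^2,\dots,a_1^{D'})$ to that map.

Choosing the perturbations successively small enough gives a kernel $\tilde R=\langle\tilde\phi,\tilde\psi\rangle$ whose sign agrees with that of $R_{i+1}$ outside $\nu_{\delta_N}$-probability $1/N$. The map $\tilde\psi$ never vanishes. The preimage under $\tilde\phi$ of each proper subspace is null.

Let $Y$ be the random zoom of Lemma 1(2) for $\delta_N$. Put $\tilde\phi\circ Y$ in radial isotropic position under $\gamma$. Apply the inverse transformation to $\tilde\psi\circ Y$, and normalize lengths. This gives a random normalized pair with
$$\operatorname{sgn}\langle\phi(x),\psi(w)\rangle=\operatorname{sgn}\tilde R(Yx,Yw).$$
The transformation is unique, and so depends measurably on $Y$. Lemma 3 supplies $\kappa$ and $\Gamma$. **The number $\kappa$ stays fixed from now on.**

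**Step 2: A fixed test distribution.** Let $\eta>0$. By the definition of the lower limit, some $\nu=\nu_{\delta_*}$ satisfies
$$\mathcal L_\nu\ge V_i-\eta\ \text{ on }\mathcal K_i,\qquad\mathcal L_\nu\ge V_{i+1}-\eta\ \text{ on }\mathcal K_{i+1}.\tag{7}$$
By compactness, there is $\tau>0$ with
$$\pi\{|H|\le\tau\|H\|\}\le\eta\qquad\text{for all }H\in\mathcal F_d.\tag{8}$$

From a fine grid, choose finitely many cubes $A\subset X$ and $B\subset\mathcal W$, and probability weights $c_{AB}$, with the following three properties.

- (a) The law $\nu'=\sum c_{AB}\,U_A\otimes U_B$ is within $\eta$ of $\nu$.
- (b) On each $A\times B$ with $c_{AB}>0$, the score is bounded away from zero. Moreover, each $\ell(u,\sigma)$ varies by at most $\eta$, and each $H(u)$ with $H\in\mathcal F_d$ varies by at most $\tau\|H\|/2$.
- (c) There is $\tau'>0$ as follows. Take any points $x_A\in A$ and $w_B\in B$, and any form with $m(D_{i+1})<\deg H<M$ and $\kappa/2\le\|H\|\le1/\kappa$. Then the matrix $[H(t(x_A,w_B))]_{A,B}$ has entrywise distance greater than $\tau'$ from every matrix of rank at most $D'$.

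Properties (a) and (b) can be met because $\nu$ is a.c.

For (c), let $H$ have degree $j$ and choose $\theta$ with $H(\theta)\ne0$. Restricting to $y=0$, $C=\theta c^\top$ and $e=c_0\theta$ turns $H(t)$ into $H(\theta)(c\cdot a+c_0)^j$. The kernel $H(t)$ thus has rank at least $\binom{d+j}{j}>D'$. Its rank is unchanged on finite subsets of $X$ and $\mathcal W$ on which no nonzero polynomial of degree at most $d$ vanishes identically. Include the cubes containing two such subsets. Compactness of the set of forms gives (c) when the grid is fine enough.

**Step 3: Resampling.** Partition the unit sphere of $\mathbb R^{D'}$ into finitely many cells of diameter at most $\zeta$. For each degree $j<M$, do the same for the vector-valued forms of norm at most $1/\kappa$, keeping the zero form in its own cell. We choose $\zeta$ below.

Color $x$ by the cell of $\phi(x)$, and $w$ by the cell of $\Gamma_w$. For colors $\alpha,\beta$ with representatives $\phi_\alpha,\Gamma_\beta$, put $H_{\alpha\beta}=\langle\phi_\alpha,\Gamma_\beta\rangle$. Call $(\alpha,\beta)$ *good* if $\|H_{\alpha\beta}\|\ge\kappa/2$.

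Draw a second zoom $Z=Z_{z,\rho}$, independent of $Y$, and fix cubes $A_0,B_0$. Let $\alpha$ be the color of $Zx$ for $x\sim U_{A_0}$. Independently, let $\beta$ be the color of $Zw$ for $w\sim U_{B_0}$.

For each $A$, draw $x_A\sim U_A$ conditioned on $Zx_A$ having color $\alpha$. Draw each $w_B$ in the same way with color $\beta$. If a conditioning event is null, omit the conditioning.

By Lemma 4, along a further subsequence, the color distributions of the zoomed cubes differ by $o(1)$ in expectation. This has the following consequence for each $A,B$.

> (∗) The law of $(Y,Z,x_A,w_B,\alpha,\beta)$ is within $o(1)$ of the law in which $(x_A,w_B)\sim U_A\otimes U_B$ is independent of $(Y,Z)$, and $\alpha,\beta$ are the colors of $Zx_A,Zw_B$.

Combine (∗) with Lemma 1(1) and Lemma 3, integrating over the cubes by Fatou's lemma. The color pair is good with probability at least $\kappa-o(1)$. When it is good, outside an event of probability $o(1)$, all $A,B$ satisfy
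$$\big|\rho^{-2j}\langle\phi(Zx_A),\psi(Zw_B)\rangle-H_{\alpha\beta}(t(x_A,w_B))\big|\le K'\zeta.\tag{9}$$
Here $j=\deg H_{\alpha\beta}$, and $K'$ depends only on $d$, $k$, $\kappa$ and the cubes.

Choose $\zeta$ so that $K'\zeta<\tau'$, and so that $K'\zeta<\tau\kappa|t|^j/4$ on the support of $\nu'$ for every $j<M$. Say that *success* occurs if the color pair is good and $\deg H_{\alpha\beta}\le m(D_{i+1})$. The first term in (9) forms a matrix of rank at most $D'$. By (c), success has probability at least $\kappa-o(1)$.

**Step 4: A new tuple.** Put $R'_l=R_l$ for $l\le i$. For $l>i$, $x\in A$ and $w\in B$, put
$$R'_l(x,w)=R_l(YZx_A,YZw_B).$$
Treat points outside the cubes as members of $A_0$ or $B_0$. On success, replace $R'_{i+1}$ by $H_{\alpha\beta}(t(x,w))$.

Then $R'\in\mathcal K_{i+1}$ on success, and $R'\in\mathcal K_i$ otherwise. By (7),
$$\mathbb E\,\mathcal L_\nu(R')\ge V_i+\kappa(V_{i+1}-V_i)-\eta-o(1).\tag{10}$$

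For an upper bound, independently draw $(x,w)\sim\nu'$, and let $A\times B$ be its cell. We compare the loss of $R'$ at $(x,w)$ with the loss of $R$ at $(YZx_A,YZw_B)$. By (∗), (a) and Lemma 1(2), the law of the latter pair is within $\eta+o(1)$ of $\nu_{\delta_N}$. Here Lemma 1(2) is applied, for fixed $\rho$, to the image of $\nu$ under $Z$.

Zooms preserve directions, so by (b) the two losses differ by at most $\eta$ whenever the sign vectors agree. The signs can disagree in only two ways.

- For $l\le i$, disagreement requires $|H_l(u(x,w))|\le\tau\|H_l\|$, by (b). By (8) and (a), this has probability at most $2\eta$.
- For $l=i+1$ on success, the same bound shows that $|H_{\alpha\beta}(u(x,w))|>\tau\|H_{\alpha\beta}\|$ outside probability $2\eta$. Then $H_{\alpha\beta}(u(x_A,w_B))$ has the same sign and absolute value at least $\tau\kappa/4$. By (9) and the choice of $\zeta$, this is the sign of $\tilde R(YZx_A,YZw_B)$ outside probability $o(1)$. That sign agrees with the sign of $R_{i+1}$ outside probability $\eta+o(1)$.

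Using (a) once more,
$$\mathbb E\,\mathcal L_\nu(R')\le V_i+O(r\eta)+o(1).$$
Together with (10), this gives $\kappa(V_{i+1}-V_i)\le O(r\eta)$. Since $\kappa$ was fixed before $\eta$, the lemma follows. ∎

## E Proof of Theorem 2

Let $\ell(u,\sigma)$ be the indicator of $f(u)\ne g(\sigma)$. By Lemma 5,
$$V_0\ge V_r=\min_{H_l\in\mathcal F_{m(D_l)}}\operatorname{err}_\pi(H).$$
Fix $\delta$ so that every tuple in $\mathcal K_0$ has error at least $V_r-\eta/2$ under $\nu_\delta$.

Partition large boxes in $X$ and $\mathcal W$ into small cubes. Choose an independent uniform representative in each cube. Round every point to the representative of its cube, and round points outside a box to one fixed representative.

Almost surely, no pair of representatives is a tie. Since $\nu_\delta$ is a.c., the Lebesgue density theorem shows that the expected probability that rounding changes $f(t)$ can be made arbitrarily small. Fix boxes, cubes and representatives without ties for which this probability is at most $\eta/2$.

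Take the law of the rounded pair. Any matrices on the representatives with ranks at most $D_l$ extend, by rounding, to a tuple in $\mathcal K_0$. Their error under the rounded law is therefore at least $V_r-\eta$. ∎
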